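# Weighted Prototype Selection with Gaussian Kernels: A Guarantee for Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gurumoorthy, Dhurandhar, Cecchi and Aggarwal summarize a data set by $m$ prototypes with non-negative weights, chosen to reduce the maximum mean discrepancy. Their guarantee depends on a sparse eigenvalue of the kernel matrix, and one pair of nearly identical points makes it vacuous. We give a randomized polynomial-time algorithm that attains $0.59$ of the optimal objective for the Gaussian kernel, for every data set, dimension, bandwidth and $m$. The same holds for all infinitely divisible kernels, including the Laplace and rational quadratic kernels. The ratio exceeds the $1/2$ given by independent sampling, and it exceeds $1-1/e$ once the off-diagonal kernel values are below an absolute constant. In the other direction, we prove that the sum-of-squares hierarchy gives no approximation scheme for the Gaussian kernel: for every $\kappa>0$, a constant gap survives at degree $\Omega(n^{1-\kappa})$ on $n$ points.

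## I. Introduction

A few weighted examples often convey a large data set better than a fitted model does. Kim, Khanna and Koyejo [2] proposed choosing the examples by maximum mean discrepancy (MMD). They proved that their objective is submodular when the off-diagonal kernel values are of order $n^{-3}$, and asked how the choice of kernel affects the problem. Gurumoorthy et al. [1] added non-negative weights and allowed any positive definite kernel. For a kernel with unit diagonal, their algorithm ProtoDash has ratio $1-e^{-c_{2m}}$, where $c_{2m}$ is a restricted strong concavity parameter.

This ratio depends on the data. Indeed $c_{2m}\le 1-K_{ij}$ for every pair $i\ne j$. For the Gaussian kernel, which [1] uses in all its experiments, the bound therefore tends to zero as two candidates approach each other. Yet redundant data sets are the ones most worth summarizing. We ask what can be guaranteed from the kernel alone.

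Our algorithm, ProtoHash, rounds a semidefinite relaxation. Independent sampling from the relaxation can lose a factor of two through its variance. We show that Gaussian geometry always recovers part of this loss. Where the fractional solution is concentrated on nearby points, a locality-sensitive partition groups them and stratified sampling lowers the variance. Where it is spread over distant points, the relaxation has already paid for much of the variance. An inequality for a single normal random variable connects the two cases.

The contributions are as follows.

- We give a $0.59$-approximation for every infinitely divisible kernel, with no assumption on the source or target data (Theorem IV.4). The relaxation also supplies a computable upper bound on the optimum that is tight within a factor $1.69$.
- We obtain a ratio above $1-1/e$ whenever the off-diagonal kernel values are at most $10^{-3}$, whatever the size of the data set (Corollary IV.5).
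- We prove an unconditional sum-of-squares lower bound for the Gaussian kernel, even when a data set is summarized by its own points (Theorem IV.7). It rests on expanding systems of equations that embed in Euclidean space with summable Gaussian interactions.

## II. Problem Statement

Let $X^{(1)}$ be the target set and $X^{(2)}=\{y_1,\dots,y_n\}$ the source set. Repeated points are allowed. Given a kernel $k$, put $K_{ij}=k(y_i,y_j)$ and $\mu_i=|X^{(1)}|^{-1}\sum_{x\in X^{(1)}}k(x,y_i)$. Following [1], define

$$l(w)=\mu^\top w-\tfrac12w^\top Kw,\qquad f(L)=\max_{w\ge0,\ \mathrm{supp}(w)\subseteq L}l(w),\qquad \mathrm{OPT}=\max_{|L|\le m}f(L).$$

The squared MMD of the weighted summary is a constant minus $2l(w)$. As in [1], approximation ratios refer to $f$.

A kernel $k>0$ is *infinitely divisible* if $k^t$ is positive semidefinite for every $t>0$. Examples, at any bandwidth, are $e^{-\|x-y\|_2^p}$ for $0<p\le2$, $e^{-\|x-y\|_1}$, $(1+\|x-y\|_2^2)^{-s}$ for $s>0$, and $e^{\langle x,y\rangle}$. We consider such kernels throughout.

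Rescaling each weight lets us assume $K_{ii}=1$. By Schoenberg's theorem [22], there are then $u_1,\dots,u_n\in\mathbb R^n$ with $K_{ij}=e^{-\|u_i-u_j\|^2}$. Set

$$g_i(\xi)=(4/\pi)^{n/4}e^{-2\|\xi-u_i\|^2}.$$

Completing the square shows that

$$g_ig_j=K_{ij}\times\Big(\text{the density of }N\big(\tfrac{u_i+u_j}2,\tfrac18I\big)\Big).\tag{1}$$

In particular $K_{ij}=\int g_ig_j\,d\xi$.

Multiplying $\mu$ by a positive constant does not affect ratios, so the algorithm normalizes $\max_i\mu_i=1$. Then $\mathrm{OPT}\ge1/2$, and optimal weights satisfy $w_i\le(Kw)_i=\mu_i\le1$ on their support.

## III. Related Work

The analysis in [1] builds on weak submodularity [3], [4]. Later multiplicative guarantees for streaming selection [5] and Bayesian quadrature [6] also depend on sparse eigenvalues. The constant ratios in [7], [8] are obtained by replacing MMD with an optimal transport objective. Herding and coreset bounds [9], [10] control the absolute error, and give no ratio when OPT is small. Kirk [11] proves NP-hardness of exact unweighted selection over general kernels. We know of no published constant ratio for $f$ with the Gaussian kernel on arbitrary data.

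The natural benchmark is nevertheless $1/2$. For any entrywise non-negative kernel, this follows by combining the perspective relaxation [12] with Maurey's sampling argument [13]; see the remark after Lemma IV.1. In the related problem of minimizing a sum of squared loads in a congestion game, Paccagnan and Gairing [14] show that improving this factor of two is NP-hard. Our improvement uses the Gaussian form of the functions $g_i$, and not only their positivity.

The algorithm uses known tools: min-wise or correlated sampling [17], [18], and pivotal sampling [19], [20]. Spreading a sample over space to reduce variance is standard in surveys [21]. Lemma IV.2 is akin to the rank-one inequalities of Atamtürk and Gómez [15]. The intuition that distant points cannot be arranged much better than at random has a precedent in the Gaussian core model [16]. The new step is to compare the variance saved by hashing with the value of the relaxation.

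The lower bound combines the homology covers of Arzhantseva, Guentner and Špakula [23] with the gadget construction of lossless expanders due to Golowich [24] and, independently, Cohen, Roth and Ta-Shma. It then uses the Grigoriev–Schoenebeck theorem [25], [26] and the conflict graph of [27].

## IV. Prototype Selection Framework

ProtoHash starts from the semidefinite program

$$\begin{aligned}\text{maximize }\ &\mu^\top w-\tfrac12\langle K,W\rangle\\ \text{subject to }\ &W\succeq ww^\top,\quad 0\le W_{ij}\le1,\quad w,z\ge0,\\ &w_i^2\le z_iW_{ii},\quad \textstyle\sum_iz_i\le m.\end{aligned}\tag{2}$$

Its value is at least OPT: take optimal weights $w$, the indicator $z$ of their support, and $W=ww^\top$.

Fix a feasible point and discard the indices with $w_i=0$. This preserves feasibility and does not decrease the objective. If no index remains, the value is at most zero and there is nothing to prove. Otherwise put

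$$a_i=w_i/z_i,\qquad b_i(\xi)=a_ig_i(\xi),\qquad\text{so that}\qquad W_{ii}\ge z_ia_i^2.$$

For $\xi\in\mathbb R^n$ and $t>0$, define a *ball* and its *mass* by

$$B(\xi,t)=\{i:b_i(\xi)\ge t\},\qquad M(\xi,t)=\sum_{i\in B(\xi,t)}z_i.$$

Balls are drawn according to the measure $d\nu=2t\,dt\,d\xi$. We write $\{M\}=M-\lfloor M\rfloor$ and $z(C)=\sum_{i\in C}z_i$.

Given numbers $p_s\in[0,1]$ with sum at most $m$, pivotal sampling [19], [20] produces in linear time variables $Y_s\in\{0,1\}$ with

$$\textstyle\sum_sY_s\le m,\qquad \mathbb EY_s=p_s,\qquad \mathbb EY_sY_{s'}\le p_sp_{s'}\quad(s\ne s').\tag{3}$$

**Algorithm 1: ProtoHash**

1. Solve (2). Let $U=\{i:w_i>0\}$ and $\hat w=0$.
2. While $U\ne\emptyset$:
   - Draw $(\xi,t)$ from $\nu$ conditioned on $B(\xi,t)\cap U\ne\emptyset$.
   - Remove the *cell* $C=B(\xi,t)\cap U$ from $U$.
   - With $M=M(\xi,t)$, attach to $C$ a total of $\lfloor M\rfloor$ *strata* of share $1/M$, and one stratum of share $\{M\}/M$.
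3. For each stratum $s$, with cell $C_s$ and share $\pi_s$, put $p_s=\pi_sz(C_s)$. Draw $Y$ as in (3).
4. For each $s$ with $Y_s=1$, independently pick $i\in C_s$ with probability $z_i/z(C_s)$ and add $a_i$ to $\hat w_i$.
5. Return $L=\mathrm{supp}(\hat w)$ and the weights attaining $f(L)$.

The shares of each cell sum to one, and $z(C)\le M$. Hence $p_s\le1$ and $\sum_sp_s\le m$, so $|L|\le m$ always holds.

### A. Preliminaries

**Definition 1 (Overlap ratios).** For indices $i,j$, possibly equal, let

$$\theta_{ij}=\frac{\int\min(b_i,b_j)^2\,d\xi}{\int b_ib_j\,d\xi},\qquad \gamma_{ij}=\frac{\int b_ib_j\,d\xi}{\int\max(b_i,b_j)^2\,d\xi}.$$

**Definition 2 (Saving and Huber function).** Let $R(M)=\lfloor M\rfloor+\{M\}^2$. The *saving* is

$$\mathcal S=\int\frac{R(M)}{M^2}\sum_{i,j\in B}z_iz_j\gamma_{ij}\,d\nu,$$

where empty balls contribute zero. For $\beta>0$ let

$$H_\beta(M)=\max_{0\le v\le1}\Big(vM-\frac{v^2}{4\beta}\Big).$$

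Thus $H_\beta(M)\le\beta M^2$ always, and $H_\beta(M)=M-1/(4\beta)$ for $M\ge1/(2\beta)$. Also $R(M)\ge M-1/4$.

**Definition 3 (Sum-of-squares value).** Write prototype selection as the maximization of $l(w)$ subject to $s_i^2=s_i$, $w_i=s_iw_i$, $w_i\ge0$ and $m-\sum_is_i\ge0$. A degree-$r$ *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $r$ with $\tilde{\mathbb E}1=1$. It vanishes on multiples of the equality constraints and is non-negative on squares times products of the inequality constraints. Let $\mathrm{SOS}_r=\sup\tilde{\mathbb E}\,l(w)$.

### B. Theoretical Guarantees

All proofs are in the Appendix.

**Lemma IV.1 (Variance of the rounding).** We have $\mathbb E\hat w=w$ and

$$\mathbb E\,\hat w^\top K\hat w\le w^\top Kw+\sum_iz_ia_i^2-\mathcal S.$$

*Remark.* Each of the first two terms on the right is at most $\langle K,W\rangle$. Ignoring $\mathcal S$ and using the weights $\hat w/2$ gives the benchmark ratio $1/2$.

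**Lemma IV.2 (Truncation).** Let $g=(g_i(\xi))_i$ and $\Lambda=w^\top g$. For all $\xi$ and $\tau>0$,

$$g^\top Wg\ge2\tau\Lambda-\tau^2+\int_0^\infty2(t-\tau)_+M(\xi,t)\,dt.$$

**Lemma IV.3 (Gaussian trade-off).** Every pair satisfies $\theta_{ij}(\frac34-\gamma_{ij})\le\frac14$. Consequently,

$$\int H_{3/4}(M)\,d\nu\le\mathcal S+\tfrac14w^\top Kw.$$

**Theorem IV.4 (ProtoHash guarantee).** Let $k$ be infinitely divisible. From any feasible point of (2) with value $V$, steps 2–5 produce a set $L$ with $|L|\le m$ and

$$\mathbb Ef(L)\ge0.594\,V.$$

Hence, for every source set, target set and $m$, one can find $m$ or fewer prototypes with $f(L)\ge0.59\,\mathrm{OPT}$, with failure probability at most $p$, in expected time polynomial in the input size and $\log(1/p)$.

**Corollary IV.5.** If $K_{ij}\le10^{-3}$ for all $i\ne j$, the constants $0.594$ and $0.59$ can be replaced by $0.635$ and $0.633$. Both exceed $1-1/e$.

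We turn to limitations. Standard gap constructions place hard constraints on an expander. For a Gaussian kernel, neighbouring constraints must be close while typical pairs are far apart, and expanders admit no such embedding. The next lemma keeps enough expansion for a lower bound and permits the embedding. For binary vectors, $|h+h'|$ denotes Hamming distance.

**Lemma IV.6 (Embeddable expanding systems).** For every $\kappa\in(0,1)$ there are constants $d,Q$ such that the following exists for infinitely many $m$. There is a system of $m$ equations, each involving $d$ out of at most $m/2$ variables, and a binary vector $h(e)$ for each equation $e$, such that:

1. every set $T$ of at most $m^{1-\kappa}/Q$ equations involves at least $\frac34d|T|$ variables;
2. $|h(e)+h(e')|\le Q$ whenever $e$ and $e'$ share a variable;
3. $\sum_{e'}2^{-8|h(e)+h(e')|}\le Q$ for every $e$.

**Theorem IV.7 (Sum-of-squares gap).** For every $\kappa\in(0,1)$ there are $c,\varepsilon_0>0$ and data sets $X^{(1)}=X^{(2)}$ of arbitrarily large size $n$ with the following property. For the Gaussian kernel $2^{-\|x-y\|^2}$ and a suitable $m$,

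$$\mathrm{SOS}_r\ge(1+\varepsilon_0)\,\mathrm{OPT}\qquad\text{for all }2\le r\le c\,n^{1-\kappa}.$$

## V. Time Complexity

We count real arithmetic operations, elementary function evaluations, and uniform or normal samples. Forming $K$ and $\mu$ takes $O(n^2+n|X^{(1)}|)$ kernel evaluations. The points $u_i$ are recovered from their distances in $O(n^3)$ operations.

The feasible set of (2) has polynomial diameter. It contains a ball of inverse polynomial radius about $z=\mathbf 1/(2n)$, $w=\mathbf 1/(4n)$, $W=(I+\mathbf 1\mathbf 1^\top)/4$. A feasible point of value at least $0.999\,\mathrm{OPT}$ can therefore be found in polynomial time.

Step 2 is implemented by rejection. Pick $i\in U$ with probability proportional to $a_i^2$, draw $\xi\sim N(u_i,I/8)$, and draw $t^2$ uniformly from $[0,b_i(\xi)^2]$. The proposal has density proportional to $|B\cap U|$ with respect to $\nu$, so we accept it with probability $1/|B\cap U|$. There are at most $n$ cells, at most $n$ expected proposals per cell, and $O(n^2)$ operations per proposal. Step 5 is one convex quadratic program in at most $m$ variables.

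## VI. Discussion

Gaussian prototype selection admits a constant ratio that no configuration of the data can destroy, and this ratio is strictly better than the one given by independent sampling. The results are theoretical. ProtoHash is much more expensive than ProtoDash, and we report no experiments.

We have not determined the best polynomial-time ratio, and we do not know whether $1-1/e$ is attainable on all Gaussian instances. Theorem IV.7 concerns a hierarchy of relaxations and does not prove NP-hardness of approximation. Expansion alone cannot supply such a conclusion, since noisy linear equations are easy on some expanders [29], [30]. By the reduction in Appendix G, NP-hardness would follow from a PCP theorem for constraint systems with properties 2 and 3 of Lemma IV.6.

## Appendix

### A. Proof of Lemma IV.1

Condition on the cells and their balls. Let $w_C$ be the restriction of $w$ to $C$. Stratum $s$ contributes $\pi_sw_{C_s}$ to $\hat w$ in expectation, so $\mathbb E\hat w=w$.

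Expand $\hat w^\top K\hat w$ over pairs of strata. The terms with $s=s'$ have total expectation $\sum_iz_ia_i^2$. By (3) and $K_{ij}\ge0$, a term with $s\ne s'$ has expectation at most $\pi_s\pi_{s'}w_{C_s}^\top Kw_{C_{s'}}$. The conditional expectation is therefore at most

$$\sum_iz_ia_i^2+w^\top Kw-\sum_s\pi_s^2\,w_{C_s}^\top Kw_{C_s}.\tag{4}$$

The squared shares of a cell cut from a ball of mass $M$ sum to $R(M)/M^2$.

Fix $i,j$. They lie in the same cell exactly when the first ball meeting $\{i,j\}$ contains both. That ball has law $\nu$ conditioned on meeting $\{i,j\}$, an event of measure $\int\max(b_i,b_j)^2$. So the pair contributes

$$\frac{w_iw_jK_{ij}}{\int\max(b_i,b_j)^2}\int\mathbf 1[i,j\in B]\,\frac{R(M)}{M^2}\,d\nu$$

to the expectation of the last sum in (4). Since $w_iw_jK_{ij}=z_iz_j\int b_ib_j$, the prefactor is $z_iz_j\gamma_{ij}$. Summing over $i,j$ gives $\mathcal S$. ∎

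### B. Proof of Lemma IV.2

Let $\tilde g_i=\min(g_i,\tau/a_i)$. Every entry of $gg^\top-\tilde g\tilde g^\top$ is non-negative, and so is every entry of $W$. Keeping only the diagonal of this difference, and using $W\succeq ww^\top$ and $W_{ii}\ge z_ia_i^2$, we get

$$g^\top Wg\ge(w^\top\tilde g)^2+\sum_iz_i(b_i^2-\tau^2)_+=\Big(\int_0^\tau M\,dt\Big)^2+\int_\tau^\infty2tM\,dt.$$

The square is at least $2\tau\int_0^\tau M\,dt-\tau^2$. The claim follows because $\Lambda=\int_0^\infty M\,dt$. ∎

### C. Proof of Lemma IV.3

Draw $\xi$ from the density proportional to $b_ib_j$. By (1), the variable

$$\Delta=\ln\frac{b_i(\xi)}{b_j(\xi)}=\ln\frac{a_i}{a_j}+4\Big\langle\xi-\frac{u_i+u_j}2,\ u_i-u_j\Big\rangle$$

is normal with variance $2\|u_i-u_j\|^2$. Moreover,

$$\theta_{ij}=\mathbb Ee^{-|\Delta|},\qquad 1/\gamma_{ij}=\mathbb Ee^{|\Delta|}.\tag{5}$$

The first claim is trivial if $\theta_{ij}\le1/3$. It therefore suffices to prove, for every normal $\Delta$ with $\theta=\mathbb Ee^{-|\Delta|}>1/3$, that

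$$\mathbb Ee^{|\Delta|}\le\frac{4\theta}{3\theta-1}.\tag{6}$$

*Reduction to mean zero.* Let $\Delta\sim N(\lambda,\sigma^2)$ with $\lambda\ne0$. By continuity we may assume $\sigma>0$. Choose a centred normal $\Delta_0$ with the same value of $\theta$, and let $p,p_0$ be the densities of $|\Delta|,|\Delta_0|$. For some constants $c_0,c_1$,

$$\ln\frac{p(x)}{p_0(x)}=c_0+c_1x^2+\ln\cosh\frac{\lambda x}{\sigma^2}.$$

This is strictly concave in $x^2$, so $\{p>p_0\}$ is an interval. The function $p-p_0$ is orthogonal to both $1$ and $e^{-x}$, so it changes sign at least twice. The endpoints of the interval therefore satisfy $0<x_1<x_2<\infty$.

Let $\ell(x)$ be the affine function of $e^{-x}$ that agrees with $e^x$ at $x_1$ and $x_2$. Since $y\mapsto1/y$ is convex, $e^x\le\ell(x)$ on $[x_1,x_2]$ and $e^x\ge\ell(x)$ elsewhere. Hence

$$\int(p-p_0)e^x\,dx=\int(p-p_0)(e^x-\ell)\,dx\le0.$$

So (6) for $\Delta_0$ implies (6) for $\Delta$.

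*Mean zero.* For $\Delta\sim N(0,2u^2)$ we have $\theta=\theta(u)=e^{u^2}\operatorname{erfc}(u)$ and $\mathbb Ee^{|\Delta|}=2e^{u^2}-\theta$. Thus (6) reads

$$2e^{u^2}\le q(\theta(u)),\qquad q(\theta)=\frac{3\theta(1+\theta)}{3\theta-1}.$$

The function $\theta(u)$ decreases, and $q$ decreases on $(1/3,1]$. Since $\theta(1.5)<0.322$, only $u\le1.5$ matters. On an interval $[u_0,u_1]$ it suffices to check $2e^{u_1^2}\le q(\theta(u_0))$. Standard values of erfc give the following table.

| $[u_0,u_1]$ | $\theta(u_0)\le$ | $q(\theta(u_0))\ge$ | $2e^{u_1^2}\le$ |
|---|---|---|---|
| [0, 0.63] | 1 | 3 | 2.98 |
| [0.63, 0.80] | 0.5547 | 3.89 | 3.80 |
| [0.80, 0.92] | 0.4892 | 4.67 | 4.663 |
| [0.92, 1.00] | 0.4505 | 5.57 | 5.44 |
| [1.00, 1.08] | 0.4276 | 6.47 | 6.43 |
| [1.08, 1.16] | 0.4067 | 7.79 | 7.69 |
| [1.16, 1.25] | 0.3876 | 9.91 | 9.55 |
| [1.25, 1.40] | 0.3679 | 14.5 | 14.2 |
| [1.40, 1.50] | 0.3388 | 82 | 19 |

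This proves the first claim.

*The integrated inequality.* We show that for all $M,\gamma\ge0$,

$$H_{3/4}(M)-\gamma R(M)\le\max\big(\tfrac34-\gamma,\tfrac14\big)M^2.\tag{7}$$

It holds at $\gamma=0$. At $\gamma=1/2$ there are three cases.

- If $M\le1$, it follows from $R(M)=M^2$.
- If $1\le M\le2$, the left side minus the right side is $-\frac34(M-\frac43)^2$.
- If $M\ge2$, the left side is at most $\frac M2-\frac5{24}\le\frac{M^2}4$.

Linear interpolation gives (7) for $0\le\gamma\le1/2$, and monotonicity gives it for $\gamma\ge1/2$.

Write $M^2=\sum_{i,j\in B}z_iz_j$ and apply (7) to each pair:

$$\begin{aligned}\int H_{3/4}(M)\,d\nu-\mathcal S&=\int\sum_{i,j\in B}z_iz_j\,\frac{H_{3/4}(M)-\gamma_{ij}R(M)}{M^2}\,d\nu\\&\le\sum_{i,j}w_iw_jK_{ij}\,\theta_{ij}\max\big(\tfrac34-\gamma_{ij},\tfrac14\big).\end{aligned}\tag{8}$$

Here we used $\nu\{i,j\in B\}=\int\min(b_i,b_j)^2=a_ia_jK_{ij}\theta_{ij}$. By the first claim and $\theta_{ij}\le1$, the right side is at most $\frac14w^\top Kw$. ∎

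### D. Proof of Theorem IV.4

We prove a statement that also covers the corollary. Suppose that $\beta,\delta>0$ and $\alpha\in(0,1)$ satisfy

$$\int H_\beta(M)\,d\nu\le\mathcal S+\delta\,w^\top Kw,\tag{9}$$

$$\alpha+\frac1{2\beta}\Big(\ln\frac1{1-\alpha}-\alpha\Big)\le\frac1{1+\delta}.\tag{10}$$

We claim that $\mathbb Ef(L)\ge\alpha V$.

Fix $\xi$. Put $\tau=\alpha(1+\delta)\Lambda$ and $v(t)=1-\alpha^{-1}(1-\tau/t)_+$. Then

$$2t=\frac2\alpha(t-\tau)_++2t\,v(t).$$

Since $v\le1$, the definition of $H_\beta$ gives $vM-H_\beta(M)\le v_+^2/(4\beta)$. The function $v$ equals one up to $\tau$ and reaches zero at $\tau/(1-\alpha)$. Direct integration gives

$$\int_0^\infty2t\,v_+(t)^2\,dt=\frac{2\tau^2}{\alpha^2}\Big(\ln\frac1{1-\alpha}-\alpha\Big).$$

Combining these facts with Lemma IV.2 and (10),

$$\begin{aligned}\int_0^\infty2t\,\big(M-H_\beta(M)\big)\,dt&\le\frac{g^\top Wg-2\tau\Lambda+\tau^2}\alpha+\frac{\tau^2}{2\beta\alpha^2}\Big(\ln\frac1{1-\alpha}-\alpha\Big)\\&\le\frac{g^\top Wg}\alpha-\frac{2\tau\Lambda}\alpha+\frac{\tau^2}{\alpha^2(1+\delta)}\\&=\frac{g^\top Wg}\alpha-(1+\delta)\Lambda^2.\end{aligned}$$

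Now integrate over $\xi$. We have $\int M\,d\nu=\sum_iz_ia_i^2$, $\int\Lambda^2\,d\xi=w^\top Kw$ and $\int g^\top Wg\,d\xi=\langle K,W\rangle$. Therefore

$$(1+\delta)\,w^\top Kw+\sum_iz_ia_i^2-\int H_\beta(M)\,d\nu\le\frac{\langle K,W\rangle}\alpha.$$

By (9) and Lemma IV.1, the left side is at least $\mathbb E\,\hat w^\top K\hat w$. The vector $\alpha\hat w$ is non-negative and supported on $L$, so

$$\mathbb Ef(L)\ge\mathbb E\,l(\alpha\hat w)\ge\alpha\mu^\top w-\frac\alpha2\langle K,W\rangle=\alpha V.$$

Lemma IV.3 gives (9) with $\beta=3/4$ and $\delta=1/4$. For $\alpha=0.594$ we have $\ln\frac1{1-\alpha}<0.902$, so the left side of (10) is below $0.7994<4/5$.

Finally, take $V\ge0.999\,\mathrm{OPT}$ as in Section V. Then $\mathbb Ef(L)\ge0.5934\,\mathrm{OPT}$. Since $f(L)\le\mathrm{OPT}$, one run achieves $0.59\,\mathrm{OPT}$ with probability at least $1/125$. Return the best of $\lceil125\ln(1/p)\rceil$ independent runs. ∎

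### E. Proof of Corollary IV.5

Repeat (8) with $H_1$ in place of $H_{3/4}$. The terms with $i=j$ are non-positive, because $\gamma_{ii}=1$ and $H_1\le R$. For $i\ne j$, use $H_1(M)\le M^2$. The variable $\Delta$ in (5) now has variance at least $2\ln1000$, so its density is at most $(4\pi\ln1000)^{-1/2}$. Thus

$$\theta_{ij}\le(\pi\ln1000)^{-1/2}<0.215.$$

This gives (9) with $\beta=1$ and $\delta=0.215$. For $\alpha=0.635$, the left side of (10) is below $0.822<1/1.215$. As $0.999\cdot0.635>0.634$, repetition gives the ratio $0.633$. ∎

### F. Proof of Lemma IV.6

By [28], there are arbitrarily large connected $6$-regular graphs $G=(V,E)$ with girth at least $\frac23\log_5|V|$ whose random walk has second eigenvalue at most $3/4$.

Fix $v_0\in V$ and let $\partial:\mathbb F_2^E\to\mathbb F_2^V$ be the boundary map. Let $\Omega$ be the set of $h\in\mathbb F_2^E$ with $\partial h=v_0+v$ for some vertex $v$, denoted $v(h)$. Join $h$ to $h+e$ for each edge $e$ at $v(h)$. This $6$-regular graph is the homology cover of $G$. The cycle space $Z=\ker\partial$ acts freely on it by translation. We have $|Z|=2^{2|V|+1}$ and $|\Omega|=|V||Z|$.

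*Summability.* For $h,h'\in\Omega$, the edge set $h+h'$ is an edge-disjoint union of cycles and a possibly empty path starting at $v(h)$. There are at most $6^j$ such paths of length $j$, and at most $|V|6^j$ cycles of length $j$. With $\rho=6/256<5^{-3/2}$, the girth bound gives

$$\sum_{h'\in\Omega}2^{-8|h+h'|}\le\frac1{1-\rho}\exp\Big(\frac{|V|\rho^{\,\mathrm{girth}}}{1-\rho}\Big)\le\frac{e^{1/(1-\rho)}}{1-\rho}<3.\tag{11}$$

*Small sets mix.* Let $P\succeq0$ be the lazy random walk operator on $\Omega$, with holding probability $1/2$. We claim that for every $\lambda>0$ there is $t_0$ such that, for all sufficiently large $G$,

$$\langle\mathbf 1_S,P^t\mathbf 1_{S'}\rangle\le\lambda\sqrt{|S||S'|}\qquad\text{if }t\ge t_0\text{ and }|S|,|S'|\le|\Omega|^{1-\kappa}.\tag{12}$$

The space $\mathbb R^\Omega$ is an orthogonal sum of $P$-invariant subspaces indexed by the characters of $Z$. Each character is $c\mapsto(-1)^{\sigma\cdot c}$, where $\sigma\in\mathbb F_2^E$ is determined up to adding a cut of $G$. Its subspace consists of the functions $F(h)=(-1)^{\sigma\cdot h}\varphi(v(h))$.

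Fix $0<\eta<1/64$. Call a character *slow* if its subspace contains $F$ with $\langle F,PF\rangle>(1-\eta)\|F\|^2$. For such an $F$, adding a cut to $\sigma$ and rescaling lets us assume $\varphi\ge0$ and $\mathbb E\varphi^2=1$. Averaging over oriented edges $xy$ of $G$,

$$\mathbb E\big(\varphi(x)-(-1)^{\sigma_{xy}}\varphi(y)\big)^2<4\eta.$$

As $\varphi\ge0$, this bounds both $\mathbb E(\varphi(x)-\varphi(y))^2$ and $\mathbb E\,\sigma_{xy}\varphi(x)^2$ by $4\eta$. The spectral gap of $G$ gives $\operatorname{Var}\varphi<8\eta$, so the mean $\bar\varphi$ satisfies $\bar\varphi^2\ge3/4$. Multiply the inequality $\bar\varphi^2\le2\varphi(x)^2+2(\varphi(x)-\bar\varphi)^2$ by $\sigma_{xy}$ and average. The result is $|\sigma|\le32\eta|E|$.

So every slow character has a representative of weight at most $32\eta|E|$. For $\eta$ small in terms of $\kappa$, there are at most $|Z|^{\kappa/2}$ such vectors.

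By Cauchy–Schwarz on each orbit of $Z$, the projection of $\mathbf 1_S$ onto the subspace of one character has squared norm at most $|S|^2/|Z|$. Therefore

$$\langle\mathbf 1_S,P^t\mathbf 1_S\rangle\le\big((1-\eta)^t+|S||Z|^{\kappa/2-1}\big)|S|.$$

For $|S|\le|\Omega|^{1-\kappa}$ the second term in the bracket tends to zero, since $|\Omega|=|Z|^{1+o(1)}$. Cauchy–Schwarz for the form $P^t$ now gives (12).

*The equations.* We use the following standard fact about random bipartite graphs [24, Proposition 12]. There are constants $d_0$ and $\zeta>0$ such that, for every large $J$, some bipartite graph has $J$ left vertices of degree $d_0$, has $\lfloor J/20\rfloor$ right vertices, and gives every left set $T$ of size at most $\zeta J$ at least $0.9d_0|T|$ neighbours. Call this graph the gadget.

Take $\lambda=\zeta/900$ and a large constant $t\ge t_0$. The equations are the lazy walks of length $9t$ on $\Omega$, with twelve labelled choices per step. Each has ten checkpoints, at times $0,t,\dots,9t$. Each $h\in\Omega$ is the $i$th checkpoint of exactly $J=12^{9t}$ walks, and $m=J|\Omega|$.

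For each pair $(i,h)$, identify these $J$ walks with the left side of a fresh gadget, whose right vertices are new variables. An equation involves its neighbours in its ten gadgets. So $d=10d_0$, and there are at most $m/2$ variables.

Let $h(e)$ be the first checkpoint of $e$, and let $Q=\max(3J,18t)$. Equations that share a variable share a checkpoint, which gives property 2. Property 3 follows from (11).

For property 1 we follow the counting argument of [24]. Let $|T|\le m^{1-\kappa}/Q\le|\Omega|^{1-\kappa}$. Call $h$ *heavy at $i$* if it is the $i$th checkpoint of more than $\zeta J$ walks in $T$. At most $\min(|T|,|T|/(\zeta J))$ vertices are heavy at $i$. By (12), the number of walks with two heavy checkpoints is at most

$$\binom{10}2J\lambda\frac{|T|}{\zeta J}=\frac{|T|}{20}.$$

Each remaining walk in $T$ has at least nine checkpoints that are not heavy. The gadgets at such checkpoints supply at least $0.9d_0\cdot9\cdot0.95|T|>\frac34d|T|$ variables. ∎

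### G. Proof of Theorem IV.7

*The conflict graph.* Read the system of Lemma IV.6 as parity equations. At most $2^{m/2}$ right-hand sides are satisfiable, and a Hamming ball of radius $m/10$ has at most $2^{0.47m}$ elements. So we can fix a right-hand side for which no assignment satisfies more than $0.9m$ equations.

Form a graph whose vertices $x$ are pairs consisting of an equation and a satisfying assignment to its $d$ variables. Join two vertices if they disagree on a variable, and let $A$ be the adjacency matrix. By properties 2 and 3, the degrees are bounded by a constant $D$. Independent sets have size at most $0.9m$, so

$$\text{every set of }m\text{ vertices spans at least }m/10\text{ edges}.\tag{13}$$

*The data set.* Let $h(x)$ be the vector attached to the equation of $x$. For integer constants $r_0,r_1$ chosen below, assign to $x$ a binary point made of three parts:

- eight copies of $h(x)$;
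- for each edge $yy'$, a block of $r_0+4|h(y)+h(y')|$ coordinates, equal to one if $x\in\{y,y'\}$ and to zero otherwise;
- coordinates private to $x$, which bring the number of ones in the last two parts to $r_1$.

Adjacent points have squared distance $2r_1-2r_0$. Other distinct points $x,y$ have squared distance $2r_1+8|h(x)+h(y)|$.

Put $\varepsilon=4^{r_0-r_1}$ and $\eta=\varepsilon/100$. Choose $r_0$ so that $4^{r_0}\ge100\cdot2^dQ$. Then choose $r_1\ge D(r_0+4Q)$ so large that $\varepsilon D^2\le1/100$. By property 3, the kernel matrix of these points is

$$K=I+\varepsilon A+N,$$

where $N$ is entrywise non-negative with row sums at most $\eta$.

The data set contains $1/\varepsilon-\deg x$ copies of the point $x$, so $n=\Theta(m)$. Up to a positive factor, which does not affect ratios,

$$\mu=K(\mathbf 1-\varepsilon A\mathbf 1)=\mathbf 1-\varepsilon^2A^2\mathbf 1+N(\mathbf 1-\varepsilon A\mathbf 1).$$

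Hence $|\mu_x-1|\le\eta$ for all $x$.

*The optimum.* Weights on copies of a point can be merged, and $f$ is monotone. So it suffices to consider sets $L$ of exactly $m$ distinct points. For $w\ge0$ supported on $L$,

$$2l(w)\le2(1+\eta)\mathbf 1^\top w-w^\top(I+\varepsilon A_L)w\le(1+\eta)^2\,\mathbf 1^\top(I+\varepsilon A_L)^{-1}\mathbf 1.$$

Use $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, together with (13). This gives

$$2\,\mathrm{OPT}\le(1+\eta)^2(1-20\eta+2\eta)\,m\le(1-16\eta)\,m.\tag{14}$$

*The relaxation.* The theorem of Grigoriev and Schoenebeck [25], [26] states the following. Suppose that in a system of $d$-variable parity equations, every set $T$ of at most $r$ equations involves at least $\frac34d|T|$ variables. Then, for any right-hand side, there is a Boolean pseudo-expectation of degree $\Omega(r)$ satisfying all the equations.

Apply it using property 1. For one copy of each vertex $x$, substitute for both $s_x$ and $w_x$ the degree-$d$ indicator that the variables agree with the partial assignment $x$. Substitute zero for the other copies. Modulo the Boolean and parity equations,

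$$s_x^2=s_x,\qquad\sum_xs_x=m,\qquad s_xs_y=0\ \text{ on edges}.$$

We obtain a pseudo-expectation of degree $\Omega(n^{1-\kappa})$ in the sense of Definition 3. Since $s_x-s_xs_y=(s_x(1-s_y))^2$, it satisfies $\tilde{\mathbb E}\,s^\top Ns\le\eta m$. Therefore

$$2\,\tilde{\mathbb E}\,l(w)\ge2(1-\eta)m-m-\eta m=(1-3\eta)\,m.$$

Comparing with (14) proves the theorem with $\varepsilon_0=13\eta$. ∎
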